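\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{\bf Causal State Feedback for Linear Quadratic Problems\\ of Volterra Integral Equations\\ with Integrable Kernels and Finite Value}
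\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study a linear quadratic problem with terminal cost for Volterra equations whose kernels are dominated by a nonincreasing integrable function. This covers every fractional order $\beta\in(0,1)$, whereas the causal feedback theorem of Han, Lin and Yong requires $\beta>\frac12$. The control weight is uniformly positive definite, and the other weights may be indefinite. Assuming only that the value is finite, we construct a causal feedback from a Fredholm integral equation. A control is optimal if and only if it obeys this feedback and a terminal condition, which is void when $\beta>\frac12$. We also characterize the problems that have an optimal control for every continuous free term. If the value is finite but not attained, truncated feedbacks approach it. For constant-coefficient systems of order $\beta\le\frac12$ with bounded data, convex running cost and positive definite terminal weight, we find the exact generic order of the truncation error.

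\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 45D05, 45B05, 49N10, 49N35.

\smallskip
\noindent{\bf Keywords.} Volterra equation, causal feedback, indefinite weights, terminal cost, triangular factorization.

\section{Introduction.}

Let $T>0$ and $\Delta=\{(t,s)\mid 0\le s<t\le T\}$. We study the controlled equation
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^t\big[A(t,s)X(s)+B(t,s)u(s)\big]ds,\qquad\text{a.e. }t\in[0,T],
\end{equation}
with state $X\in\sX=L^2(0,T;\R^n)$ and control $u\in\sU=L^2(0,T;\R^m)$. The kernels are defined on $\Delta$ and may have an integrable singularity on the diagonal. The model case is
\begin{equation}\label{frac}
A(t,s)=\frac{\wt A(t,s)}{\Gamma(\beta)(t-s)^{1-\beta}},\qquad
B(t,s)=\frac{\wt B(t,s)}{\Gamma(\beta)(t-s)^{1-\beta}},\qquad 0<\beta<1,
\end{equation}
with $\wt A,\wt B$ bounded. It contains linear Caputo systems of order $\beta$. The cost is
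\begin{equation}\label{cost}
\begin{aligned}
J(u)&=J_0(u)+h(X(T)),\qquad h(x)=\ip{Gx}{x}+2\ip{g}{x},\\
J_0(u)&=\int_0^T\Big(\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip{q}{X}+2\ip{\rho}{u}\Big)dt.
\end{aligned}
\end{equation}
When $\beta\le\frac12$, a square integrable control need not determine $X(T)$. It does so if it vanishes near $T$ (see Section 2). We therefore put $\Pi_tu=\mathbf 1_{[0,t)}u$ and call $u\in\sU$ {\it admissible} if
\begin{equation}\label{adm}
J(u):=\lim_{t\uparrow T}J(\Pi_tu)
\end{equation}
exists in $\R$. The set of admissible controls is denoted by $\sU_{ad}$. Definition \eqref{adm} gives the usual cost for all bounded controls, and for all $u\in\sU$ when $\beta>\frac12$.

\medskip
\noindent{\bf Problem (P).} Minimize $J$ over $\sU_{ad}$.
\medskip

We call $V=\inf_{\sU_{ad}}J$ the {\it value}, and any minimizer an {\it optimal control}. The aim is to compute an optimal control at time $t$ from the data and from what has happened up to time $t$.

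Pritchard--You \cite{PY} achieved this for continuous kernels by means of causal projections and Fredholm equations. Han--Lin--Yong \cite[Theorems 5.2 and 5.3]{HLY}, the work closest to ours, treated \eqref{frac}. Besides continuity of the data at $T$, they assumed
\begin{equation}\label{standard}
\beta>\tfrac12,\qquad R\ge\delta I>0,\qquad Q-S^\top R^{-1}S\ge0,\qquad G\ge0.
\end{equation}
Gomoyunov \cite{Go} then obtained the value functional and $\eps$-optimal feedback procedures for Caputo systems, again of order above $\frac12$. Stochastic problems were studied by Abi Jaber--Miller--Pham \cite{AMP} for completely monotone kernels and by Wang--Yong--Zhou \cite{WYZ} for regular kernels. Indefinite weights are allowed by Hamaguchi--Wang \cite{HW1,HW2}, who have square integrable kernels and no terminal cost, and by Gong--Wang \cite{GW}, who have a terminal cost and bounded kernels. These last papers use Riccati systems to characterize the strategies that are optimal for all initial times and free terms. They permit noise and a degenerate $R$, which we do not consider.

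Two situations lie outside these results. First, if $\beta\le\frac12$, the terminal cost need not be lower semicontinuous on $\sU$. Second, with indefinite weights, a problem can have optimal controls for one free term and value $-\infty$ for another. We treat both. Our standing hypotheses, (A1)--(A2) below, retain from \eqref{standard} only $R\ge\delta I$ and require no continuity. Under them we prove the following.

\begin{enumerate}
\item If $V>-\infty$, there is a causal feedback $\Xi$ such that, for every admissible $u$,
$$J(u)=V+\int_0^T\big|R^{1/2}(u-\Xi[u])\big|^2dt+\text{an explicit nonnegative terminal term}.$$
In particular, every optimal control, unique or not, obeys this one feedback (Theorem \ref{main}).

\item An optimal control exists for every continuous $\varphi$ if and only if $J$ is uniformly convex and $G\Psi(T,\cdot)$, $g^\top\Psi(T,\cdot)$ are square integrable, where $\Psi$ is the control-to-state kernel (Theorem \ref{all}). For \eqref{frac} with constant coefficients $A_0,B_0$, the integrability condition reads
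$$GA_0^jB_0=0,\qquad g^\top A_0^jB_0=0,\qquad 0\le j<\lfloor 1/(2\beta)\rfloor.$$

\item If $V>-\infty$, causal feedbacks that switch off at time $T-\eps$ approach $V$. Suppose that the coefficients in \eqref{frac} are constant, $\beta\le\frac12$, the data are bounded, $Q-S^\top R^{-1}S\ge0$ and $G>0$. Then Theorem \ref{rate} gives the exact order of the error for generic $g$. It is a power of $\eps$, except that logarithms can occur when $1/\beta$ is an integer.
\end{enumerate}

Several ideas come from earlier work. The causal and auxiliary trajectories are those of \cite{PY,HLY}. Nonexistence caused by a terminal cost is known in parabolic boundary control, where it is excluded by a closability hypothesis; see Flandoli \cite{Fl} and Lasiecka--Triggiani \cite{LT}. Our relaxed cost is an indefinite counterpart of Simon's regular part of a form \cite{Si}, computed by a Schur complement as in Anderson \cite{An}. Lemma \ref{fact} is a version of the Gohberg--Krein factorization \cite{GK}, and its Hilbert--Schmidt step is familiar from inverse spectral theory \cite{HM}. Factorization of nonnegative Fredholm operators was studied by Albeverio--Hryniv--Mykytyuk \cite{AHM}. Feedback gains that are only locally square integrable appear, for stochastic differential equations, in Wang--Sun--Yong \cite{WSY}. We prove all the versions that we use.

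Section 2 collects facts about kernels and the state equation. Section 3 computes the value, and Section 4 solves the Fredholm equation. The feedback theorems are in Section 5, and the approximation is in Section 6.

\section{Preliminary Results.}

Matrices carry the operator norm, $\mathbb S^n$ is the set of symmetric $n\times n$ matrices, and $K,c$ denote positive constants that may vary. We write $\sU_t$ for the set of controls that vanish a.e.\ on $(0,t)$. The following hypotheses hold throughout.

\medskip
{\bf(A1)} $A$ and $B$ are Borel, and $|A(t,s)|+|B(t,s)|\le\kappa(t-s)$ on $\Delta$ for some nonincreasing $\kappa\in L^1(0,T)$. The function $\varphi:[0,T]\to\R^n$ is square integrable, and bounded near $T$.

\medskip
{\bf(A2)} $Q\in L^\infty(0,T;\mathbb S^n)$, $S\in L^\infty(0,T;\R^{m\times n})$, $R\in L^\infty(0,T;\mathbb S^m)$, $q\in\sX$, $\rho\in\sU$, $G\in\mathbb S^n$, $g\in\R^n$, and $R(t)\ge\delta I$ for some $\delta>0$.

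\medskip
Let $\sC$ be the class of measurable matrix kernels $N$ on $(0,T)^2$ with $|N(t,s)|\le\theta(t-s)$ a.e.\ for some {\it majorant} $\theta\in L^1(\R)$. Put
$$\sK=\sC+L^2\big((0,T)^2\big).$$
We use one letter for a kernel and its integral operator, which determines the kernel a.e. The weights $Q,S,R$ also denote multiplication operators. A kernel is {\it upper} if it vanishes for $s<t$, and {\it lower} if it vanishes for $s>t$. We put $[N]_+=N\mathbf 1_{\{s>t\}}$. Lower kernels leave each $\sU_t$ invariant, their compositions are lower, and a self-adjoint lower kernel is zero.

\begin{lemma}\label{kernels}
{\rm(i)} The classes $\sC$ and $\sK$ are closed under composition, adjoints and multiplication by bounded functions of $(t,s)$. Kernels in $\sK$ act boundedly on $L^2$, and kernels in $\sC$ also act boundedly on $L^\infty$. The integrals involved converge absolutely a.e.

{\rm(ii)} For $N\in\sK$ and $\eta>0$, one can write $N=N_1+N_2$, where $N_1$ has a majorant of $L^1$ norm at most $\eta$ and $N_2\in L^2$. If $N\in\sC$, then $N_2$ can be taken bounded. Every $N\in\sK$ is compact on $L^2$.

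{\rm(iii)} If $N\in\sC$ is a lower square matrix kernel, then $I+N$ is invertible on $L^2$.
\end{lemma}

\begin{proof}
Part (i) follows from Young's inequality, applied row by row or column by column when one factor is an $L^2$ kernel, and from the Cauchy--Schwarz inequality. For (ii), let $N_1$ be the $\sC$-part of $N$ restricted to $\{\theta(t-s)>L\}$, with $L$ large. This also exhibits $N$ as a norm limit of Hilbert--Schmidt operators. For (iii), use the equivalent norm $\|e^{-ct}u\|_{L^2}$. In it, $N$ has norm at most $\int_0^Te^{-cr}\theta(r)dr$, which is less than $1$ for large $c$.
\end{proof}

Define on $\Delta$, by composition of kernels,
$$\Phi=\sum_{j\ge1}A^j,\qquad\Psi=\sum_{j\ge1}A^{j-1}B,$$
and extend both by zero off $\Delta$. They are dominated by $\bar\kappa(t-s)$, where $\bar\kappa=\sum_{j\ge1}\kappa^{*j}$. Choose $c$ so that $\kappa_c(r)=e^{-cr}\kappa(r)$ has $L^1$ norm at most $\frac12$. Monotonicity gives $r\kappa_c(r)\le\frac12$, and hence
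$$r\kappa_c^{*j}(r)=j\big[(r\kappa_c)*\kappa_c^{*(j-1)}\big](r)\le j2^{-j}.$$
Thus $\bar\kappa\in L^1(0,T)$ and $\bar\kappa(r)\le K/r$. In particular, $\Phi(T,\cdot)$ and $\Psi(T,\cdot)$ are integrable, and they are bounded on $[0,t]$ for each $t<T$.

By Lemma \ref{kernels}(iii), equation \eqref{state} has the unique solution $X=\psi+\Theta u$, where
$$\psi(t)=\varphi(t)+\int_0^t\Phi(t,s)\varphi(s)ds,\qquad(\Theta u)(t)=\int_0^t\Psi(t,s)u(s)ds.$$
The vector $\psi(T)$ is well defined by (A1). If $u$ is bounded near $T$, so is $X(T)=\psi(T)+(\Theta u)(T)$, and by Fubini's theorem it equals the right side of \eqref{state} at $t=T$. For any $u\in\sU$ and $t<T$, the {\it causal} and {\it auxiliary trajectories} are
\begin{equation}\label{traj}
X_t(s)=\psi(s)+\int_0^{s\wedge t}\Psi(s,r)u(r)dr,\qquad
X^a(t)=\psi(T)+\int_0^t\Psi(T,r)u(r)dr.
\end{equation}
They depend on $u$ only through $\Pi_tu$. Note that $J(\Pi_tu)=J_0(\Pi_tu)+h(X^a(t))$ and that $J_0$ is continuous on $\sU$.

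\section{The Open-loop Problem and Its Value.}

Let
\begin{equation}\label{F}
F=\big\{x\in\R^n\mid\Psi(T,\cdot)^\top x\in\sU\big\}^\perp,
\end{equation}
and let $P$ be the orthogonal projection onto $F$. Then $\wh\Psi=(I-P)\Psi(T,\cdot)$ is square integrable, so $\wh\Theta u=\int_0^T\wh\Psi(s)u(s)ds$ defines a bounded operator on $\sU$. The next lemma shows that $X(T)$ can be moved along $F$ with arbitrarily little energy. Let $\sU_c$ be the set of bounded controls that vanish near $T$.

\begin{lemma}\label{dense}
The pairs $\big(u,P(\Theta u)(T)\big)$, $u\in\sU_c$, are dense in $\sU\times F$.
\end{lemma}

\begin{proof}
If $(f,x)\in\sU\times F$ is orthogonal to all these pairs, then $\Psi(T,\cdot)^\top x=-f\in\sU$. Hence $x\in F\cap F^\perp$, so $x=0$ and $f=0$.
\end{proof}

Put $G_F=PGP$, and let $G_F^\dagger=PG_F^\dagger P$ be its Moore--Penrose inverse. Define
\begin{equation}\label{hat}
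\begin{aligned}
&\wh G=(I-P)(G-GG_F^\dagger G)(I-P),&&\wh g=(I-P)(g-GG_F^\dagger g),\\
&\wh h(y)=\ip{\wh Gy}{y}+2\ip{\wh g}{y}-\ip{G_F^\dagger g}{g},\qquad&&D(y)=\ip{G_F^\dagger(Gy+g)}{Gy+g}.
\end{aligned}
\end{equation}
The {\it relaxed cost} is the continuous functional
\begin{equation}\label{Jhat}
\wh J(u)=J_0(u)+\wh h\big(\psi(T)+\wh\Theta u\big)=\ip{\Lambda u}{u}+2\ip{\lambda}{u}+\wh J(0),
\end{equation}
where $\Lambda=R+H$ and
\begin{equation}\label{H}
\begin{aligned}
H&=H_0+\wh\Theta^*\wh G\wh\Theta,&H_0&=\Theta^*Q\Theta+S\Theta+\Theta^*S^\top,\\
\lambda&=\lambda_0+\wh\Theta^*\big(\wh G\psi(T)+\wh g\big),\qquad&\lambda_0&=\Theta^*(Q\psi+q)+S\psi+\rho.
\end{aligned}
\end{equation}
We have $H_0\in\sC$ and $H\in\sK$. Explicitly,
\begin{equation}\label{Hker}
H(t,s)=S(t)\Psi(t,s)+\Psi(s,t)^\top S(s)^\top+\int_{t\vee s}^T\Psi(\tau,t)^\top Q(\tau)\Psi(\tau,s)d\tau+\wh\Psi(t)^\top\wh G\wh\Psi(s).
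\end{equation}
Since $R$ is invertible and $H$ is compact and self-adjoint, $Z=\ker\Lambda$ is finite-dimensional and $\ran\Lambda=Z^\perp$. Finally, let $\sY=\psi(T)+\ran\wh\Theta+F$. This affine space contains $X^a(t)$ for all $u\in\sU$ and $t<T$.

\begin{proposition}\label{value}
We have $V=\inf_{\sU_c}J$. Moreover, $V>-\infty$ if and only if
\begin{gather}
G_F\ge0,\qquad P(Gy+g)\in\ran G_F\quad\forall y\in\sY,\label{C1}\\
\Lambda\ge0,\qquad\lambda\perp Z.\label{C2}
\end{gather}
In that case $V=\min_\sU\wh J$, a control is admissible if and only if $D(X^a(t))$ has a finite limit as $t\uparrow T$, and
\begin{equation}\label{split}
J(u)=\wh J(u)+\lim_{t\uparrow T}D(X^a(t)),\qquad u\in\sU_{ad}.
\end{equation}
\end{proposition}

\begin{proof}
Let $V'$ be the infimum of the continuous function $J_0(u)+h(\psi(T)+\wh\Theta u+x)$ on $\sU\times F$. Lemma \ref{dense} gives $V'=\inf_{\sU_c}J\ge V$. Each $J(\Pi_tu)$ is a value of this function, so $V\ge V'$ by \eqref{adm}.

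The function $x\mapsto h(y+x)$ is bounded below on $F$ exactly when $G_F\ge0$ and $P(Gy+g)\in\ran G_F$. Thus $V'>-\infty$ implies \eqref{C1}. Assume \eqref{C1} and let $y\in\sY$. Completing the square gives $\min_{x\in F}h(y+x)=h(y)-D(y)$. The left side is unchanged if $y$ is replaced by $(I-P)y\in\sY$, and this replacement turns the right side into $\wh h(y)$. Therefore
$$\min_{x\in F}h(y+x)=\wh h(y),\qquad h(y)=\wh h(y)+D(y),\qquad y\in\sY.$$
The first equality gives $V'=\inf\wh J$. Since $\ran\Lambda=Z^\perp$, this infimum is finite exactly under \eqref{C2}, and then it is attained. The second equality gives $J(\Pi_tu)=\wh J(\Pi_tu)+D(X^a(t))$. Letting $t\uparrow T$ proves the remaining claims.
\end{proof}

\begin{remark}
Every class of controls between $\sU_c$ and $\sU_{ad}$ has the value $V$. A control that is optimal in such a class, for example among bounded controls, is therefore optimal for Problem (P). So the representation and nonexistence results below also apply to these classes.
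\end{remark}

For fractional systems, $F$ can be computed. Given matrices $A_0,B_0$, put
$$\sR_0=\{0\},\qquad\sR_j=\ran\big[B_0,A_0B_0,\dots,A_0^{j-1}B_0\big],\qquad k=\Big\lfloor\frac1{2\beta}\Big\rfloor.$$

\begin{proposition}\label{Ffrac}
Let \eqref{frac} hold. Suppose that, for some $\gamma\ge0$ with $\gamma>\frac12-\beta$,
$$|\wt A(t,s)-A_0|+|\wt B(t,s)-B_0|\le K(T-s)^\gamma,\qquad(t,s)\in\Delta.$$
Then $F=\sR_k$. In particular, $F=\{0\}$ for all bounded $\wt A,\wt B$ when $\beta>\frac12$.
\end{proposition}

\begin{proof}
For the constant coefficients $A_0,B_0$,
\begin{equation}\label{series}
\Psi(T,T-r)^\top=\sum_{j\ge1}r^{j\beta-1}C_j,\qquad C_j=\frac{(A_0^{j-1}B_0)^\top}{\Gamma(j\beta)}.
\end{equation}
When the series is applied to a vector, its first nonzero term dominates as $r\downarrow0$. Also, $r^{j\beta-1}\in L^2(0,T)$ if and only if $j>k$. Hence $F^\perp=\bigcap_{j\le k}\ker C_j=\sR_k^\perp$.

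In the general case, replace the $j$ coefficients in $(A^{j-1}B)(T,s)$ by the constant ones, one at a time. This changes $\Psi(T,s)$ by at most
$$\sum_{j\ge1}\frac{jK^j(T-s)^{\gamma+j\beta-1}}{\Gamma(j\beta)}=O\big((T-s)^{\gamma+\beta-1}\big).$$
The change is square integrable, so it does not affect $F$.
\end{proof}

\section{A Fredholm Integral Equation.}

The feedback gain will be an upper $\R^{m\times m}$-valued kernel $M$ that solves
\begin{equation}\label{Fred}
M(t,s)R(s)+\int_t^TM(t,\xi)H(\xi,s)d\xi=-H(t,s),\qquad\text{a.e. }0<t<s<T.
\end{equation}
In operator form, this is $[H+M\Lambda]_+=0$. The rows of $H$ need not be square integrable, and $\Lambda$ need not be invertible. We deal with these two difficulties in turn. In the first lemma, kernels are defined on $(a,T)^2$.

\begin{lemma}\label{fact}
Let $0\le a<T$ and $\wt H\in\sK$. Suppose that $\wt\Lambda=R+\wt H$ is self-adjoint and uniformly positive on $\sU_a$.

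{\rm(i)} If $N\in\sK$ is upper and $[N\wt\Lambda]_+=0$, then $N=0$.

{\rm(ii)} There is a unique upper $\wt M\in\sK$ such that $L=\wt H+\wt M\wt\Lambda$ is lower.

{\rm(iii)} For $f\in\sU_a$ and $t\in[a,T]$,
$$\min_{v\in\sU_t}\big\{\ip{\wt\Lambda v}{v}+2\ip{f}{v}\big\}=-\int_t^T\big|R^{-1/2}(f+\wt Mf)\big|^2ds.$$
\end{lemma}

\begin{proof}
(i) Both $N\wt\Lambda$ and $N^*$ are lower. Hence $N\wt\Lambda N^*$ is lower and self-adjoint, so it is zero. Positivity of $\wt\Lambda$ gives $N^*=0$.

(ii) Write $\wt H=H_1+H_2$, where $H_2\in L^2$ and $H_1$ has a majorant $\theta$ with $\|\theta\|_{L^1}\le\delta/2$. Put
$$N_1=-[H_1]_+R^{-1},\qquad N_{j+1}=-[N_jH_1]_+R^{-1}.$$
The kernel $N_j$ has the majorant $(\theta/\delta)^{*j}$. So $M_1=\sum_jN_j$ belongs to $\sC$, and $M_1R=-[H_1+M_1H_1]_+$. It follows that
$$[\wt H+M_1\wt\Lambda]_+=[H_2+M_1H_2]_+\in L^2.$$
On the Hilbert space of upper $L^2$ kernels, with the Hilbert--Schmidt inner product, the map $N\mapsto[N\wt\Lambda]_+$ is bounded. It is coercive, as one sees by applying the positivity of $\wt\Lambda$ to each row of $N(t,\cdot)$ and integrating in $t$. By the Lax--Milgram theorem, there is an upper $M_2\in L^2$ with $[M_2\wt\Lambda]_+=-[H_2+M_1H_2]_+$. Take $\wt M=M_1+M_2$. Uniqueness follows from (i).

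(iii) We have $(I+\wt M)\wt\Lambda=R+L$. Thus
$$(I+\wt M)\wt\Lambda(I+\wt M^*)-R=L+R\wt M^*+L\wt M^*$$
is lower and self-adjoint, hence zero. In particular, $I+\wt M^*$ is injective. Since $\wt M^*$ is compact and leaves $\sU_t$ invariant, $I+\wt M^*$ is a bijection of $\sU_t$. The substitution $v=(I+\wt M^*)w$ turns the functional into $\ip{Rw}{w}+2\ip{f+\wt Mf}{w}$, $w\in\sU_t$, which is minimized pointwise.
\end{proof}

Now suppose only that $\Lambda\ge0$, and put $Z_t=Z\cap\sU_t$. These finite-dimensional spaces decrease with $t$. They satisfy $Z_t=\bigcap_{s<t}Z_s$ for $t>0$, and $Z_T=\{0\}$. So there is a coarsest partition $0=\tau_0<\dots<\tau_p=T$, with $p\le\dim Z+1$, such that
$$Z_t=Z_{\tau_i},\qquad t\in(\tau_{i-1},\tau_i].$$
We say that $M$ is {\it locally in $\sK$} if $\mathbf 1_{(a,\tau_i)}(t)M(t,s)\in\sK$ whenever $\tau_{i-1}<a<\tau_i$. Then $Mf$ is defined a.e.\ for every $f\in\sU$.

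\begin{theorem}\label{gain}
Let $\Lambda\ge0$. There is a unique upper kernel $M$, locally in $\sK$, that satisfies \eqref{Fred} and
\begin{equation}\label{side}
\int_t^TM(t,s)z(s)ds=0\quad\forall z\in Z_t,\qquad\text{a.e. }t\in(0,T).
\end{equation}
If $Z=\{0\}$, then $M\in\sK$. For every $f\in Z^\perp$ we have $f+Mf\in\sU$ and
\begin{equation}\label{partial}
\min_{v\in\sU_t}\big\{\ip{\Lambda v}{v}+2\ip{f}{v}\big\}=-\int_t^T\big|R^{-1/2}(f+Mf)\big|^2ds,\qquad t\in[0,T].
\end{equation}
The minimizers in \eqref{partial} form a translate of $Z_t$.
\end{theorem}

\begin{proof}
Fix $i$ and $a\in(\tau_{i-1},\tau_i)$, and write $b=\tau_i$. Let $E$ be the orthogonal projection onto $Z_a=Z_b$. Its kernel is in $L^2$ and vanishes outside $(b,T)^2$. Let $\wt\Lambda$ be the compression of $\Lambda+E$ to $\sU_a$. If $v\in\sU_a$ and $\ip{\wt\Lambda v}{v}=0$, then $v\in Z_a$ and $Ev=0$, so $v=0$. As $\wt\Lambda$ is a nonnegative compact perturbation of $R$, it is uniformly positive. Let $\wt M$ and $L$ be given by Lemma \ref{fact}.

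For $z\in Z_b$ we have $\wt\Lambda z=z$, and therefore
$$z+\wt Mz=(I+\wt M)\wt\Lambda z=(R+L)z\in\sU_b.$$
So $\wt Mz=0$ on $(a,b)$. Hence the kernels $E$ and $\wt ME$ both vanish for $t\in(a,b)$, and $\wt M$ satisfies \eqref{Fred} and \eqref{side} for these $t$.

Let $N\in\sK$ be the difference of two upper solutions for $t\in(a,b)$, extended by zero to other $t$. Then $NE=0$ by \eqref{side}, and so $[N\wt\Lambda]_+=0$ by \eqref{Fred}. Lemma \ref{fact}(i) gives $N=0$. Thus the solutions for different $a$ agree where they overlap, and they define a unique $M$. If $Z=\{0\}$, Lemma \ref{fact} applies to $\Lambda$ itself with $a=0$, so $M\in\sK$.

Let $f\in Z^\perp$. The compression of $\Lambda$ to $\sU_t$ is nonnegative, has closed range and has kernel $Z_t$. Since $f\perp Z_t$, the minimum in \eqref{partial} exists and the minimizers form a translate of $Z_t$. Denote the minimum by $w(t)$.

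For $t\in[a,b]$ we have $Z_b\subset\sU_t$, and the functional in \eqref{partial} is invariant under translation by $Z_b$. Adding $\ip{Ev}{v}$ therefore does not change its minimum. Lemma \ref{fact}(iii), used at $t=a$ and $t=b$, gives
$$w(b)-w(a)=\int_a^b\big|R^{-1/2}(f+Mf)\big|^2ds.$$
The union of the spaces $\sU_a$, $a>\tau_{i-1}$, is dense in $\sU_{\tau_{i-1}}$. So $w(a)\downarrow w(\tau_{i-1})$ as $a\downarrow\tau_{i-1}$, and by monotone convergence the identity also holds for $a=\tau_{i-1}$. Summing over the intervals and using $w(T)=0$ gives \eqref{partial}. The case $t=0$ shows that $f+Mf\in\sU$.
\end{proof}

\section{Causal Feedback for Problems with Finite Value.}

Suppose that $V>-\infty$. Then $\Lambda\ge0$ by Proposition \ref{value}, so Theorem \ref{gain} provides $M$. This kernel does not depend on $\varphi,q,\rho,g$. For $u\in\sU$ and $t\le s<T$, put
\begin{equation}\label{Y}
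Y_t(s)=S(s)X_t(s)+\rho(s)+\int_s^T\Psi(\tau,s)^\top\big[Q(\tau)X_t(\tau)+q(\tau)\big]d\tau+\wh\Psi(s)^\top\big[\wh GX^a(t)+\wh g\big],
\end{equation}
and define
\begin{equation}\label{Xi}
\Xi[u](t)=-R(t)^{-1}\Big(Y_t(t)+\int_t^TM(t,s)Y_t(s)ds\Big).
\end{equation}
The control enters $\Xi[u](t)$ only through $X(t)=X_t(t)$, $X_t(\cdot)$ and $X^a(t)$. Thus $\Xi$ is a causal state feedback in the sense of \cite{HLY}. The following is our main result.

\begin{theorem}\label{main}
Let {\rm(A1)--(A2)} hold and let $V>-\infty$. Then $\Xi$ maps $\sU$ into $\sU$, and the following hold.

{\rm(i)} For every admissible $u$,
\begin{equation}\label{identity}
J(u)=V+\int_0^T\big|R^{1/2}(u-\Xi[u])\big|^2dt+\lim_{t\uparrow T}D(X^a(t)),
\end{equation}
where $D\ge0$ is given by \eqref{hat}.

{\rm(ii)} A control $u\in\sU$ is optimal if and only if
\begin{gather}
u(t)=\Xi[u](t),\qquad\text{a.e. }t\in(0,T),\label{loop}\\
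\lim_{t\uparrow T}P\big(GX^a(t)+g\big)=0.\label{term}
\end{gather}

{\rm(iii)} Let $\sigma\in[0,T)$ and $u_0\in\sU$. The controls $u\in u_0+\sU_\sigma$ that satisfy $u=\Xi[u]$ a.e.\ on $(\sigma,T)$ are exactly the minimizers of $\wh J$ on $u_0+\sU_\sigma$. They exist and form a translate of $Z_\sigma$.
\end{theorem}

\begin{proof}
Fix $u\in\sU$ and let $f=\Lambda u+\lambda$. By \eqref{C2}, $f\in Z^\perp$. We claim that
\begin{equation}\label{key}
f+Mf=R(u-\Xi[u])\qquad\text{a.e.}
\end{equation}
All the trajectories $X_t$ are dominated by the single $L^2$ function $|\psi|+\bar\kappa*|u|$. Hence, for $s$ outside a null set that does not depend on $t$, we may insert \eqref{traj} in \eqref{Y} and apply Fubini's theorem. By \eqref{H} and \eqref{Hker},
$$Y_t(s)=\lambda(s)+\int_0^tH(s,r)u(r)dr\qquad\text{for all }t\in[0,s].$$
In particular, this holds with $s=t$ for a.e.\ $t$. Since $M$ is locally in $\sK$, Lemma \ref{kernels}(i) justifies a second use of Fubini's theorem. For a.e.\ $t$ we obtain
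$$-R(t)\Xi[u](t)=(\lambda+M\lambda)(t)+\int_0^t(H+MH)(t,r)u(r)dr.$$
On the other hand,
$$f+Mf=Ru+\lambda+M\lambda+(H+MR+MH)u.$$
The kernel $(H+MR+MH)(t,r)$ vanishes for $r>t$ by \eqref{Fred}. For $r<t$ it equals $(H+MH)(t,r)$, because $M$ is upper. This proves \eqref{key}, and Theorem \ref{gain} now shows that $\Xi[u]\in\sU$.

Since $\wh J(u+v)=\wh J(u)+\ip{\Lambda v}{v}+2\ip{f}{v}$, formulas \eqref{partial} and \eqref{key} give
$$\wh J(u)=\min_{v\in\sU_\sigma}\wh J(u+v)+\int_\sigma^T\big|R^{1/2}(u-\Xi[u])\big|^2dt.$$
Together with the last statement of Theorem \ref{gain}, this proves (iii). Taking $\sigma=0$ and using \eqref{split} proves (i); here $D\ge0$ because $G_F\ge0$.

Finally, $G_F^\dagger$ is positive definite on $\ran G_F$. So by \eqref{C1},
$$c|P(Gy+g)|^2\le D(y)\le K|P(Gy+g)|^2,\qquad y\in\sY.$$
Hence \eqref{term} holds exactly when $u$ is admissible and the last term of \eqref{identity} vanishes. This proves (ii).
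\end{proof}

\begin{remark}
Under \eqref{frac} and \eqref{standard}, we have $F=\{0\}$, $Z=\{0\}$, $\wh G=G$ and $\wh g=g$, so \eqref{side} and \eqref{term} are void. For $S=0$ and $\rho=0$, formula \eqref{Xi} then has the form found in \cite[Theorem 5.2]{HLY}, with $M(t,s)$ in the role of their $R(t)M_t(t,s)R(s)^{-1}$. Lemma 4.1 of the arXiv version of \cite{HLY} identifies the inverse of a compression of $\Lambda$ with the compression of $\Lambda^{-1}$. These operators differ in general, and we do not use that identity.
\end{remark}

When $Z\ne\{0\}$, the gain can be singular at an interior time.

\begin{example}
Let $T=2$, $n=m=1$, $R=1$, $G=-1$, and
$$B(t,s)=\mathbf 1_{(1,2)}(s)\Big(\frac{2-s}{t-s}\Big)^{1-\beta},\qquad0<\beta<1.$$
Let all other data be zero. Then $F=\{0\}$ and $J(u)=\int_0^2u^2dt-(\int_1^2u\,dt)^2$. So $V=0$, $Z=\R\mathbf 1_{(1,2)}$ and $\tau_1=1$. The solution of \eqref{Fred}--\eqref{side} is $M(t,s)=1/(t-1)$ for $1<t<s$, and zero otherwise. Thus
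$$\Xi[u](t)=\mathbf 1_{(1,2)}(t)\frac{X^a(t)}{t-1}.$$
The solutions of \eqref{loop} are the multiples of $\mathbf 1_{(1,2)}$, which are exactly the optimal controls. For $\varphi\equiv1$ the value is $-\infty$. Hence no strategy is optimal for all free terms, although Theorem \ref{main} applies at $\varphi=0$.
\end{example}

We next determine when the feedback is optimal for every free term.

\begin{theorem}\label{all}
Let {\rm(A1)--(A2)} hold, with all data except $\varphi$ fixed. The following are equivalent.

{\rm(a)} Problem {\rm(P)} has an optimal control for every $\varphi\in C([0,T];\R^n)$.

{\rm(b)} $G\Psi(T,\cdot)$ and $g^\top\Psi(T,\cdot)$ are square integrable, and $\Lambda$ is uniformly positive.

In this case $M\in\sK$. Moreover, for every $\varphi$ allowed by {\rm(A1)}, we have $\sU_{ad}=\sU$ and $J=\wh J$, and \eqref{loop} has a unique solution in $\sU$, which is the unique optimal control.
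\end{theorem}

\begin{proof}
The integrability conditions in (b) mean that $PG=0$ and $Pg=0$. So under (b), conditions \eqref{C1}, \eqref{C2} and \eqref{term} hold, $D=0$ and $Z=\{0\}$. Proposition \ref{value} and Theorems \ref{gain} and \ref{main} give (a) and the final assertions.

Assume (a). For $x\in\R^n$, let $\varphi_j(t)=(1-j(T-t))^+x$. The corresponding functions $\psi_j$ satisfy
\begin{equation}\label{spike}
\sup_j\|\psi_j\|_{L^\infty}<\infty,\qquad\|\psi_j\|_\sX\to0,\qquad\psi_j(T)\to x.
\end{equation}
So the linear map $\varphi\mapsto\psi(T)$ from $C([0,T];\R^n)$ to $\R^n$ is onto. By Proposition \ref{value}, $\Lambda\ge0$ and
\begin{equation}\label{ranges}
P(Gy+g)\in\ran G_F\qquad\forall y\in\R^n.
\end{equation}

{\it Step 1: $Z=\{0\}$.} Let $z\in Z$. Subtracting the conditions $\lambda\perp z$ for the free terms $\varphi$ and $0$, we get
$$\ip{\psi}{Q\Theta z+S^\top z}+\ip{\psi(T)}{\wh G\wh\Theta z}=0$$
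for every continuous $\varphi$. By \eqref{spike}, $\wh G\wh\Theta z=0$. The functions $\psi$ are dense in $\sX$, so also $Q\Theta z+S^\top z=0$. Now $\Lambda z=0$ reduces to $z+R^{-1}S\Theta z=0$, and $z=0$ by Lemma \ref{kernels}(iii). Hence $\Lambda$ is uniformly positive.

{\it Step 2: $G_F=0$.} Take $x\in F$ in \eqref{spike}. Let $w_j$ be the optimal control for $\varphi_j$ minus the optimal control for $\varphi=0$. Each of these controls minimizes its relaxed cost, and $\wh Gx=0$. Therefore
$$\Lambda w_j=-(\Theta^*Q+S)\psi_j-\wh\Theta^*\wh G\psi_j(T)\to0\quad\text{in }\sU.$$
So $w_j\to0$ in $\sU$, and $\zeta_j:=\wh G(\psi_j(T)+\wh\Theta w_j)\to0$.

Write $H_0=H_1+H_2$, where $H_2$ is a bounded kernel and $H_1$ has a majorant of $L^1$ norm at most $\delta/2$. The same Neumann series inverts $R+H_1$ on $L^2$ and on $L^\infty$. Thus $w_j=b_j+U\zeta_j$, where
$$U=-(R+H_1)^{-1}\wh\Theta^*,\qquad b_j=-(R+H_1)^{-1}\big[H_2w_j+(\Theta^*Q+S)\psi_j\big].$$
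The sequence $b_j$ is bounded in $L^\infty$ and tends to $0$ in $L^2$. Since $\Psi(T,\cdot)\in L^1$, it follows that $(\Theta b_j)(T)\to0$. Subtracting the conditions \eqref{term} for the two optimal controls gives
$$PG\big[\psi_j(T)+(\Theta b_j)(T)\big]+\lim_{t\uparrow T}PG\int_0^t\Psi(T,s)(U\zeta_j)(s)ds=0.$$
The vectors $\zeta\in\R^n$ for which the last limit exists form a subspace, and this subspace contains every $\zeta_j$. On it the limit is a linear, hence continuous, function of $\zeta$. Letting $j\to\infty$ gives $PGx=0$.

Thus $G_F=0$, and \eqref{ranges} yields $PG=0$ and $Pg=0$.
\end{proof}

Combining this with Proposition \ref{Ffrac} gives the exact replacement for the hypothesis $\beta>\frac12$.

\begin{corollary}\label{kalman}
Under the hypotheses of Proposition \ref{Ffrac}, Problem {\rm(P)} has an optimal control for every continuous $\varphi$ if and only if $\Lambda$ is uniformly positive and
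$$GA_0^jB_0=0,\qquad g^\top A_0^jB_0=0,\qquad0\le j<\lfloor1/(2\beta)\rfloor.$$
The optimal control is then the unique solution of \eqref{loop}.
\end{corollary}

\section{An Approximation Scheme and Its Exact Order.}

By Corollary \ref{kalman}, optimal controls can fail to exist even when all weights are positive definite. Causal feedback still approaches the value. For $\eps\in(0,T)$, let
$$V_\eps=\inf\big\{J(u)\mid u\in\sU,\ u=0\text{ on }(T-\eps,T)\big\}.$$
Let Problem (P$_\eps$) be obtained by replacing $B(t,s)$, $S(s)$ and $\rho(s)$ with zero for $s>T-\eps$.

\begin{proposition}\label{approx}
Let $V>-\infty$. Then Problem {\rm(P$_\eps$)} has a feedback $\Xi_\eps$ of the form \eqref{Xi}, and the equation $u=\Xi_\eps[u]$ is solvable in $\sU$. Every solution vanishes on $(T-\eps,T)$ and satisfies $J(u)=V_\eps$. Moreover, $V_\eps\downarrow V$ as $\eps\downarrow0$.
\end{proposition}

\begin{proof}
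The cost of (P$_\eps$) is $J(\Pi_{T-\eps}u)+\int_{T-\eps}^T\ip{Ru}{u}dt$, so its value is $V_\eps\ge V$. Its terminal kernel $\Psi(T,\cdot)\mathbf 1_{[0,T-\eps]}$ is bounded, so its space \eqref{F} is trivial. By Theorem \ref{main}, the closed-loop solutions exist and are exactly its minimizers. The convergence follows from $V=\inf_{\sU_c}J$.
\end{proof}

To find the order of $V_\eps-V$, we add the following hypothesis.

\medskip
{\bf(A3)} The kernels are given by \eqref{frac} with $0<\beta\le\frac12$, $\wt A\equiv A_0$ and $\wt B\equiv B_0\ne0$. The functions $\varphi,q,\rho$ are bounded, $Q-S^\top R^{-1}S\ge0$, and $G>0$.

\medskip
Let $\nu\ge1$ be the least $j$ with $\sR_j=\sR_{j+1}$. Recall that $k=\lfloor1/(2\beta)\rfloor$, and put $l=\min\{k,\nu\}$. Define
\begin{equation}\label{mu}
\mu(\eps)=\begin{cases}
\eps^{2(k+1)\beta-1},&\text{if }\nu>k\text{ and }(2k+1)\beta<1,\\
\eps^{\beta}\log^2(1/\eps),&\text{if }\nu>k\text{ and }(2k+1)\beta=1,\\
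1/\log(1/\eps),&\text{if }2l\beta=1,\\
\eps^{1-2l\beta},&\text{otherwise.}
\end{cases}
\end{equation}
We write $a\asymp b$ if $cb\le a\le Kb$ for all small $\eps$, with constants independent of $\eps$.

\begin{theorem}\label{rate}
Let {\rm(A1)--(A3)} hold, with all data except $g$ fixed. For every $g\in\R^n$, the value is finite and $V_\eps-V=O(\mu(\eps))$. For every $g$ outside a proper affine subspace of $\R^n$,
$$V_\eps-V\asymp\mu(\eps).$$
\end{theorem}

\begin{proof}
Since $G>0$, the matrix $G_F$ is positive definite on $F$, condition \eqref{C1} holds, and $\wh G\ge0$. By Lemma \ref{kernels}(iii),
$$\ip{\Lambda u}{u}\ge\ip{(R+H_0)u}{u}\ge\delta\|u+R^{-1}S\Theta u\|^2\ge c\|u\|^2.$$
So $V$ is finite, and $\wh J$ has a unique minimizer $\bar u$. It depends affinely on $g$ and is characterized by
\begin{equation}\label{EL}
(R+H_0)\bar u=-\lambda_0-\Psi(T,\cdot)^\top\zeta,\qquad\zeta=\wh G\big(\psi(T)+\wh\Theta\bar u\big)+\wh g\in F^\perp.
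\end{equation}
Let $\bar X^a$ be its auxiliary trajectory.

{\it Step 1: reduction to a Gramian.} Put
$$d(y)=G_F^\dagger(Gy+g)=Py+G_F^\dagger\big(G(I-P)y+g\big),\qquad d_\eps=d\big(\bar X^a(T-\eps)\big).$$
Then $d(y)\in F$ and $D(y)=\ip{G_Fd(y)}{d(y)}$. A control that vanishes on $(T-\eps,T)$ has the form $u=\Pi_{T-\eps}\bar u+w$, with $w$ supported in $[0,T-\eps]$. For such $u$,
$$d(X(T))=d_\eps+P(\Theta w)(T)+G_F^\dagger G\wh\Theta w,$$
and the last term is at most $K\|w\|$. By \eqref{split}, uniformly in $w$,
$$J(u)-V=\ip{\Lambda(u-\bar u)}{u-\bar u}+D(X(T))\asymp\int_{T-\eps}^T|\bar u|^2dt+\|w\|^2+\big|d_\eps+P(\Theta w)(T)\big|^2.$$
The minimum over $w$ of the last two terms is $\ip{(I+W_\eps)^{-1}d_\eps}{d_\eps}$, where
$$W_\eps=\int_0^{T-\eps}P\Psi(T,s)\Psi(T,s)^\top P\,ds$$
is regarded as an operator on $F$.

{\it Step 2: size of the Gramian.} For $1\le j\le l$, let $P_j\ne0$ be the orthogonal projection onto $\sR_j\cap\sR_{j-1}^\perp$. By Proposition \ref{Ffrac}, $P=\sum_{j\le l}P_j$. In \eqref{series} we have $C_iP_j=0$ for $i<j$, and $C_j$ is injective on $\ran P_j$. In particular,
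\begin{equation}\label{lead}
\Psi(T,T-r)^\top P_j=r^{j\beta-1}\big(C_jP_j+O(r^\beta)\big).
\end{equation}
Put $\omega_j=\int_\eps^Tr^{2j\beta-2}dr$. Then $\omega_j\asymp\eps^{2j\beta-1}$ if $2j\beta<1$, and $\omega_j\asymp\log(1/\eps)$ if $2j\beta=1$. The remainder in \eqref{lead} has $L^2(\eps,T)$ norm $o(\omega_j^{1/2})$.

Consider the Gram matrix of the functions $\omega_j^{-1/2}r^{j\beta-1}$, $j\le l$, in $L^2(\eps,T)$. By scaling, its block with $2j\beta<1$ converges to the Gram matrix of the normalized powers $r^{j\beta-1}$ in $L^2(1,\infty)$. These powers are linearly independent. If $2l\beta=1$, the inner products of the last function with the others are $O(\log^{-1/2}(1/\eps))$. So the Gram matrix has a positive definite limit. It follows that $I+W_\eps\asymp\sum_j\omega_jP_j$ as quadratic forms on $F$. Step 1 now gives
\begin{equation}\label{gap}
V_\eps-V\asymp\int_{T-\eps}^T|\bar u|^2dt+\sum_{j=1}^l\frac{|P_jd_\eps|^2}{\omega_j}.
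\end{equation}
Since $(I-P)\bar X^a(t)$ converges as $t\uparrow T$, we also have
\begin{equation}\label{dj}
P_jd_\eps=\int_\eps^TP_j\Psi(T,T-r)\bar u(T-r)dr+\text{a term that converges as }\eps\downarrow0.
\end{equation}

{\it Step 3: behavior of $\bar u$ near $T$.} If $\nu\le k$, then $C_j\zeta=0$ for all $j$, and we put $\alpha=0$. If $\nu>k$, put $\alpha=1-(k+1)\beta\in[0,\frac12)$. In both cases,
$$\Psi(T,T-r)^\top\zeta=r^{-\alpha}\big(b+O(r^\beta)\big),\qquad b=C_{k+1}\zeta.$$
By (A3), $\lambda_0$ is bounded and $|H_0(t,s)|\le K|t-s|^{\beta-1}$. For $r,\eta>0$,
\begin{equation}\label{weight}
\int_{\{s>0,\ |s-r|<\eta\}}|r-s|^{\beta-1}s^{-\alpha}ds\le K\eta^\beta r^{-\alpha}.
\end{equation}
Indeed, this is clear for the part $s\ge r/2$. The part $s<r/2$ is present only if $r<2\eta$, and it is at most $Kr^{\beta-\alpha}$.

Let $H_1=H_0\mathbf 1_{\{|t-s|<\eta\}}$. For small $\eta$, by \eqref{weight}, one Neumann series inverts $R+H_1$ both on $\sU$ and on its subspace normed by $\|(T-\cdot)^\alpha u\|_{L^\infty}$. The function $(H_0-H_1)\bar u$ is bounded. Hence \eqref{EL} gives
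\begin{equation}\label{ubound}
|\bar u(T-r)|\le Kr^{-\alpha}\qquad\text{a.e.}
\end{equation}
Using \eqref{weight} again, we get $|(H_0\bar u)(T-r)|\le K\eta^\beta r^{-\alpha}+K_\eta$ for every $\eta>0$, with $K$ independent of $\eta$. So if $\alpha>0$, then, outside a null set,
\begin{equation}\label{uasym}
\bar u(T-r)=-r^{-\alpha}\big(R(T-r)^{-1}b+o(1)\big),\qquad r\downarrow0.
\end{equation}

{\it Step 4: the upper bound.} In terms of $\alpha$, definition \eqref{mu} says that
$$\mu(\eps)\asymp\begin{cases}\eps^{1-2\alpha},&l\beta<\alpha,\\ \eps^{1-2\alpha}\log^2(1/\eps),&l\beta=\alpha,\\ 1/\omega_l,&l\beta>\alpha.\end{cases}$$
By \eqref{ubound}, the integral in \eqref{gap} is $O(\eps^{1-2\alpha})$. By \eqref{lead}, \eqref{dj} and \eqref{ubound},
$$|P_jd_\eps|\le K+K\int_\eps^Tr^{j\beta-1-\alpha}dr.$$
So the $j$th summand in \eqref{gap} is $O(\eps^{1-2\alpha})$ if $j\beta<\alpha$, is $O(\eps^{1-2\alpha}\log^2(1/\eps))$ if $j\beta=\alpha$, and is $O(1/\omega_l)$ if $j\beta>\alpha$. When $l\beta>\alpha$, we have $\eps^{1-2\alpha}\log^2(1/\eps)=o(1/\omega_l)$. Thus every term of \eqref{gap} is $O(\mu(\eps))$.

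{\it Step 5: the lower bound.} Suppose first that $l\beta>\alpha$. By \eqref{dj}, $P_ld_\eps$ converges to a limit $d_*(g)$, which is affine in $g$. Replace $g$ by $g+Gx$ with $x\in F$. Since $G_F^\dagger Gx=x$, this leaves $\wh g$ and $\bar u$ unchanged and adds $x$ to $d_\eps$. So $d_*$ is not constant, and it vanishes only on a proper affine subspace. Off that subspace, \eqref{gap} gives $V_\eps-V\ge c/\omega_l$.

Suppose now that $l\beta\le\alpha$. Then $\alpha>0$, $\nu>k$ and $l=k$. The affine map $g\mapsto\zeta$ is onto $F^\perp$. Indeed, given $\zeta\in F^\perp$, solve the first equation of \eqref{EL} for $\bar u$ and take $g=\zeta-\wh G(\psi(T)+\wh\Theta\bar u)$. This $g$ lies in $F^\perp$, so $\wh g=g$ and \eqref{EL} holds. Since $\sR_{k+1}\ne\sR_k$, the matrix $C_{k+1}$ does not vanish on $F^\perp$. Hence $b\ne0$ for $g$ outside a proper affine subspace.

For such $g$, \eqref{uasym} gives $\int_{T-\eps}^T|\bar u|^2dt\ge c\eps^{1-2\alpha}$. This settles the case $k\beta<\alpha$.

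If $k\beta=\alpha$, put $\xi=P_kA_0^\top\zeta$. Since $\zeta\perp\sR_k$, we have $A_0^\top\zeta\perp\sR_{k-1}$, and so $A_0^\top\zeta-\xi\perp\sR_k$. Therefore
$$C_k\xi=C_kA_0^\top\zeta=c_0b,\qquad c_0=\frac{\Gamma((k+1)\beta)}{\Gamma(k\beta)}>0.$$
By \eqref{lead}, \eqref{dj} and \eqref{uasym},
$$\ip{\xi}{d_\eps}=O(1)-\int_\eps^T\Big(c_0\ip{R(T-r)^{-1}b}{b}+o(1)\Big)\frac{dr}{r},$$
where $o(1)$ refers to $r\downarrow0$. Since $R$ is bounded and $b\ne0$, we get $|P_kd_\eps|\ge c\log(1/\eps)$ for small $\eps$. The $k$th summand in \eqref{gap} is then at least $c\eps^{1-2\alpha}\log^2(1/\eps)$.
\end{proof}

\section{Concluding Remarks.}

Under (A1)--(A2), every optimal control of Problem (P) has a causal state feedback representation. The threshold $\beta=\frac12$ governs existence. At and below it, the terminal state can be moved along $F$ with arbitrarily little energy, and a closed-loop solution is optimal exactly when it satisfies \eqref{term}. Indefinite weights have a separate effect: they can make the gain singular at finitely many times, where the closed-loop solutions branch.

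We have used $R\ge\delta I$ and the finite dimension of the state and control throughout. Degenerate control weights and infinite-dimensional systems are not covered, and the exact order in Theorem \ref{rate} is established only under (A3).

\end{document}
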